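# Room to explore: Sampling distributions that match a self-concordant barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

To use a barrier $F$ for linear bandits one needs, at each point $x$, a distribution on the action set with mean $x$ and covariance at least $\sigma\nabla^2F(x)^{-1}$. The Dikin ellipsoid gives $\sigma=1/d$, while the entropic barrier allows $\sigma=1$. We ask which property of a barrier is responsible for the difference. We prove that $\sigma=1/(540\kappa^2)$ is always attainable, where $\kappa$ measures how quickly the log determinant of the Hessian changes on subspaces. In particular, every strongly self-concordant barrier has a dimension-free $\sigma$, as do the universal and canonical barriers. For every unitarily invariant norm on the derivative of the Hessian, our bound determines the worst-case $\sigma$ up to an absolute constant. A truncated Gaussian attains the bound up to logarithms. We derive regret bounds against oblivious and adaptive adversaries.

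**Keywords:** Adversarial linear bandits, self-concordant barriers, exploration, log determinant.

## 1. Introduction

Let $\mathcal X\subset\mathbb R^d$ be a convex body. A *barrier* is a $C^3$ function $F$ on $\operatorname{int}(\mathcal X)$ that tends to infinity at the boundary and has a positive definite Hessian $H(x)=\nabla^2F(x)$. A *$\sigma$-sampler at $x$* is a distribution $p$ on $\mathcal X$ with
$$\mu(p)=x\qquad\text{and}\qquad \operatorname{Cov}(p)\succeq\sigma H(x)^{-1}.$$
The sampler is *exact* if equality holds. Let $\sigma(F)$ be the supremum of those $\sigma$ for which every interior point has a $\sigma$-sampler.

Samplers turn barriers into bandit algorithms. In round $t$ a learner picks $a_t\in\mathcal X$, while an adversary picks $y_t$ with $\max_{a\in\mathcal X}|\langle a,y_t\rangle|\le1$. The learner sees only $\ell_t=\langle a_t,y_t\rangle$ and wants to control
$$\operatorname{Reg}_T=\max_{u\in\mathcal X}\sum_{t=1}^T\langle a_t-u,y_t\rangle .$$

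Zimmert and Lattimore (2022) prove a bound of $\tilde O(d^2\sqrt T)$ against adaptive adversaries using the entropic barrier. Their Remark 7 isolates the two properties they need, self-concordance and a matching sampler, and prices the absence of the second at a factor of $\sqrt d$. The sampler of the entropic barrier is built into its definition. We ask whether a sampler can instead be deduced from a differential inequality, just as the Dikin ellipsoid is deduced from self-concordance.

The inequality that does this is the following. We say that $F$ has *determinant constant* $\kappa$ if for all $x$, all directions $h$ and all subspaces $E$,
$$\big|\nabla_h\log\det\nolimits_E H(x)\big|\le 2\kappa\sqrt{\dim E}\,\|h\|_x .\tag{1}$$
Here $\|h\|_x^2=h^\top H(x)h$, and $\det_E$ is the determinant of a quadratic form restricted to $E$. Self-concordance is the case $\dim E=1$ of (1) with $\kappa=1$. It implies (1) for all subspaces with $\kappa=\sqrt d$.

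**Contributions**

1. Every barrier has exact samplers with $\sigma=1/(540\kappa^2)$. For strongly self-concordant barriers this improves the general guarantee from $1/d$ to a constant. Neither fourth derivatives nor the barrier parameter play any role.

2. The bound is sharp for every version of self-concordance defined by a unitarily invariant norm. For the Schatten $p$-norm the worst case is $\Theta(\min\{1,d^{2/p-1}\})$, so the Frobenius norm marks the threshold for dimension-free sampling.

3. A Gaussian with covariance $cH(x)^{-1}/(\kappa^2\log^4(2d))$ stays in $\mathcal X$ with probability at least $11/12$. This gives an efficient sampler. For the universal barrier we also give an explicit sampler with $\sigma=1$.

4. Any $\nu$-self-concordant barrier with $\sigma$-samplers yields regret $\tilde O(\sqrt{d\nu T/\sigma})$ against oblivious adversaries and $\tilde O(\nu\sqrt{dT/\sigma})$ against adaptive ones. For the universal, canonical and entropic barriers these are $\tilde O(d\sqrt T)$ and $\tilde O(d^{3/2}\sqrt T)$.

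**Related work** Abernethy et al. (2008) introduced sampling from the Dikin ellipsoid and obtained regret $\tilde O(d\sqrt{\nu T})$. Bubeck and Eldan (2014) noted that the entropic barrier and its exponential family give $\tilde O(d\sqrt T)$. They remarked that the universal and canonical barriers do not lead to this result. Up to logarithms, we show that both do.

Other samplers have been designed for particular sets, such as the cube (Lévy et al., 2025) and the ball (Mayo, 2026). For the logarithmic barrier with $m$ constraints, a Gaussian and a union bound give $\sigma=\Omega(1/\log m)$. Strong self-concordance was introduced by Laddha et al. (2020) to analyse the Dikin walk. We know of no earlier guarantee beyond order $1/d$ for that class. Table 1 gives a summary.

The closest argument to ours comes from convex geometry. Eldan and Klartag (2011) deduce slicing bounds from thin-shell bounds by integrating the log determinant of a Hessian along segments and changing variables through the gradient. Lemma 2 adapts their idea to general barriers and their sections. For the entropic barrier at the centroid, a sharper form of our Gaussian estimate is due to Bizeul and Klartag (2025).

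| Paper | Barrier | $\sigma$ |
|---|---|---|
| Abernethy et al. 2008 | self-concordant | $1/d$ |
| Bubeck and Eldan 2014 | entropic | $1$ |
| This paper | determinant constant $\kappa$ | $1/(540\kappa^2)$ |
| | strongly self-concordant, canonical | $1/540$ |
| | universal | $1$ |

Table 1: Sampler guarantees that hold on every convex body.

**Notation** We write $|\cdot|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, $F^*$ for the Fenchel conjugate and $\operatorname{Ent}$ for differential entropy. The mean and covariance of $p$ are $\mu(p)$ and $\operatorname{Cov}(p)$. Let
$$M_x[h]=H(x)^{-1/2}\,\nabla_hH(x)\,H(x)^{-1/2}.$$
The barrier is *self-concordant* if $\|M_x[h]\|_{\rm op}\le2\|h\|_x$, and *strongly self-concordant* if this holds in the Frobenius norm. It is *$\nu$-self-concordant* if it is self-concordant and $\|\nabla F(x)\|^2_{H(x)^{-1}}\le\nu$, which forces $\nu\ge1$. Our definitions are affine invariant. By *local coordinates at $x$* we mean coordinates with $H(x)=I$. The letters $c,C$ denote positive absolute constants.

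## 2. Main techniques

We use the lifting of a distribution to its first two moments, as in the log determinant algorithm of Zimmert and Lattimore (2022). It reduces the existence of a sampler to a lower bound on the maximum of a quadratic.

**Lemma 1** *There is an exact $\sigma$-sampler at $x$ provided that, for all vectors $b$ and symmetric matrices $Q$,*
$$\max_{a\in\mathcal X}\ \langle b,a-x\rangle+(a-x)^\top Q(a-x)\ \ge\ \sigma\operatorname{Tr}(QH(x)^{-1}).$$

**Proof** The convex hull of $\{(a-x,(a-x)(a-x)^\top):a\in\mathcal X\}$ is compact. By assumption no hyperplane strictly separates it from $(0,\sigma H(x)^{-1})$, so it contains that point. ∎

To make the quadratic large we must travel well outside the Dikin ellipsoid. The Hessian can change enormously on the way, but its determinants remain under control. For $x,x+h\in\operatorname{int}(\mathcal X)$ let $L(h)=\int_0^1\|h\|_{x+th}\,dt$. Cauchy–Schwarz and integration of (1) give, in local coordinates at $x$,
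$$L(h)^2\le\langle\nabla F(x+h)-\nabla F(x),h\rangle,\qquad \log\det\nolimits_EH(x+h)\le2\kappa\sqrt{\dim E}\,L(h).\tag{2}$$

Let $K_x=(\mathcal X-x)\cap(x-\mathcal X)$. The next lemma finds a step of length about $\sqrt k/\kappa$ inside any subspace of dimension $k$.

**Lemma 2** *Suppose (1) holds, use local coordinates at $x$ and let $\dim E=k\ge1$. There is a symmetric random vector $h\in\operatorname{int}(K_x)\cap E$ with*
$$\mathbb E[L(h)]\le\frac{\sqrt k}{4\kappa}\qquad\text{and}\qquad\mathbb E|h|^2\ge\frac{k}{16e^2\kappa^2}.$$
*Moreover, $\operatorname{vol}_k(K_x\cap E)\ge(3\kappa)^{-k}$.*

**Proof** On $\operatorname{int}(K_x)\cap E$ define
$$\phi(h)=\tfrac12F(x+h)+\tfrac12F(x-h)+\tfrac12|h|^2 .$$
This function is even, has a positive definite Hessian and blows up at the boundary of its bounded domain. Its gradient is therefore an odd diffeomorphism onto $E$. Let $Z$ be a standard Gaussian in $E$ and define $h$ by $\nabla\phi(h)=Z/(2\kappa)$. Then $h$ is symmetric. By (2),
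$$L(h)^2+L(-h)^2\le2\langle\nabla\phi(h)-h,h\rangle\le\tfrac12|\nabla\phi(h)|^2=\frac{|Z|^2}{8\kappa^2}.$$
Symmetry gives $\mathbb E[L(h)^2]\le k/(16\kappa^2)$, and the first claim follows.

Let $A_\pm$ be the restriction of the form $H(x\pm h)$ to $E$, and let $P_\pm$ be the positive part of $A_\pm-I$. Apply (2) to the span of the eigenvectors of $A_\pm$ with eigenvalue above one. This yields
$$\log\det(I+P_\pm)\le2\kappa\sqrt k\,L(\pm h).$$
We also have
$$\nabla^2\phi(h)=I+\tfrac12(A_++A_-)\preceq2(I+P_++P_-).$$
Since $P_\pm\succeq0$, it holds that $\det(I+P_++P_-)\le\det(I+P_+)\det(I+P_-)$. Hence
$$0\le\mathbb E\log\det\nabla^2\phi(h)\le k\log2+4\kappa\sqrt k\,\mathbb E[L(h)]\le k\log(2e).$$
Changing variables,
$$\operatorname{Ent}(h)=\operatorname{Ent}\Big(\frac Z{2\kappa}\Big)-\mathbb E\log\det\nabla^2\phi(h)\ge k\log\frac{\sqrt{2\pi e}}{4e\kappa}.$$
The remaining claims follow from $\operatorname{Ent}(h)\le\frac k2\log(2\pi e\,\mathbb E|h|^2/k)$ and $\operatorname{Ent}(h)\le\log\operatorname{vol}_k(K_x\cap E)$. ∎

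### 2.1. Motivation: paying for a step

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $Q$ in local coordinates. One step in the span of the top $k$ eigenvectors increases the quadratic by about $k\lambda_k/\kappa^2$. Lemma 1 asks for about $\sum_i\lambda_i/\kappa^2$, which is larger by a factor of $\log d$ when $\lambda_i=1/i$.

We therefore take many steps and treat $\operatorname{Tr}(QH^{-1})$ as a budget. A step may use up the top $k$ eigenvalues entirely, and it also erodes the others. We choose $k$ to maximise $k^{3/4}\lambda_k$. Because $3/4<1$, the top eigenvalues then sum to $O(k\lambda_k)$. Because $3/4>1/2$, the erosion of the others is also $O(k\lambda_k)$. So every step gains a fixed fraction of what it spends.

## 3. Samplers and algorithms

We state all results before giving the constructions. Theorems 3, 6 and 7 are proved in the subsections below, and the other results in the appendix.

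**Theorem 3 (GENERAL BARRIERS)** *A barrier with determinant constant $\kappa$ has an exact $1/(540\kappa^2)$-sampler at every interior point.*

**Proposition 4** *One can take $\kappa=\sqrt d$ for self-concordant barriers. One can take $\kappa=1$ for strongly self-concordant barriers, the logarithmic barrier of any polytope and the canonical barrier. One can take $\kappa=C$ for the universal and entropic barriers.*

The next theorem identifies the norm conditions on $M_x[h]$ that guarantee dimension-free samplers. They are those in which every projection of rank $k$ has norm $\Omega(\sqrt k)$.

**Theorem 5 (SHARPNESS)** *Let $N$ be a unitarily invariant norm on $d\times d$ matrices. Let $n_k$ be its value on orthogonal projections of rank $k$, normalised so that $n_1=1$. Over all convex bodies in $\mathbb R^d$ and all barriers satisfying $N(M_x[h])\le2\|h\|_x$,*
$$\frac1{540}\min_{k\le d}\frac{n_k^2}k\ \le\ \inf_F\sigma(F)\ \le\ 8\min_{k\le d}\frac{n_k^2}k .$$

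**Theorem 6 (GAUSSIAN SAMPLER)** *Suppose (1) holds. Let $r=c/(\kappa\log^2(2d))$ and $h\sim\mathcal N(0,r^2H(x)^{-1})$. Then $\mathbb P(h\in K_x)\ge11/12$, and the law of $x+h\,\mathbb I\{h\in K_x\}$ is an $r^2/2$-sampler at $x$.*

Some logarithm is necessary here. For the logarithmic barrier at the centre of the cube, the first conclusion forces $r=O(1/\sqrt{\log d})$.

**Theorem 7 (UNIVERSAL BARRIER)** *The universal barrier has a $1$-sampler at every interior point, supported on the extreme points of $\mathcal X$.*

**Theorem 8 (REGRET)** *Let $F$ be $\nu$-self-concordant with a $\sigma$-sampler at every interior point, where $\sigma\le1$. Let $T\ge2$.*

*(a) For any $\delta\in(0,1)$, Algorithm 1 can be tuned so that against every adaptive adversary, with probability at least $1-\delta$,*
$$\operatorname{Reg}_T=O\Big(\nu\log(T)\sqrt{T\,(d\log T+\log(1/\delta))/\sigma}\Big).$$

*(b) If $T$ exceeds a fixed polynomial in $\nu/\sigma$, it can be tuned so that against every oblivious adversary,*
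$$\mathbb E[\operatorname{Reg}_T]=O\big(\sqrt{d\nu T/\sigma}\,\log T\big).$$

The universal and entropic barriers have $\nu=d$ (Lee and Yue, 2021; Chewi, 2021). The canonical barrier has $\nu=d+1$ (Hildebrand, 2014; Fox, 2015). For all three, part (a) gives $\tilde O(d^{3/2}\sqrt T)$. In comparison, Zimmert and Lattimore (2022) obtain $d^2$ for the entropic barrier and indicate $d^{5/2}$ for the others.

The purpose of Theorem 8 is to allow a prescribed barrier. It does not improve the minimax rate $\tilde\Theta(d\sqrt T)$, and efficient methods with rate $d^{3/2}$ have been developed for convex losses by other means (see He and Zhang, 2026).

### 3.1. General barriers

**Proof** [THEOREM 3] Put $\sigma=1/(540\kappa^2)$. In the first three steps, $q$ is a quadratic polynomial whose quadratic part is $z^\top Qz$ with $Q\succ0$. Let $\psi(z)=\operatorname{Tr}(QH(z)^{-1})$. We show that
$$q(x)+\sigma\psi(x)\le\max_{\mathcal X}q\qquad\text{for all }x\in\operatorname{int}(\mathcal X).\tag{3}$$
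The last step removes the assumption on $Q$.

**Step 1: The gain** Use local coordinates at $x$ in which $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Let $E_m$ be the span of the first $m$ coordinate vectors. Choose $k$ to maximise $k^{3/4}\lambda_k$, so that
$$\lambda_i\le\lambda_k(k/i)^{3/4}\ \text{ for all }i,\qquad k\lambda_k\ge\lambda_1\ge\psi(x)/d.\tag{4}$$
Let $h$ be the random vector from Lemma 2 for the subspace $E_k$. It has mean zero, so
$$\mathbb E[q(x+h)]-q(x)=\mathbb E[h^\top Qh]\ge\frac{k\lambda_k}{16e^2\kappa^2}.\tag{5}$$
Since $q$ is bounded on $\mathcal X$, (4) and (5) also show that $\psi$ is bounded.

**Step 2: The loss** Fix a realisation of $h$ and abbreviate $L=L(h)$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $H(x+h)^{-1}Q$. By Cauchy interlacing,
$$\prod_{i\le m}\mu_i\ge\frac{\det_{E_m}Q}{\det_{E_m}H(x+h)}.$$
Together with (2), this gives
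$$\sum_{i\le m}\log(\lambda_i/\mu_i)\le2\kappa L\sqrt m\qquad\text{for every }m.\tag{6}$$
The weights $w_i=\min\{\lambda_i,\lambda_k\}$ are positive and non-increasing. They satisfy
$$\mu_i\ge w_i\mu_i/\lambda_i\ge w_i\big(1-\log(\lambda_i/\mu_i)\big).$$
Summing by parts and using (6),
$$\psi(x)-\psi(x+h)\le\sum_{i\le k}(\lambda_i-\lambda_k)+2\kappa L\sum_{i\le d}w_i\big(\sqrt i-\sqrt{i-1}\big).$$
By (4) and $\sum_{i\le k}i^{-3/4}\le4k^{1/4}$, the first sum is at most $3k\lambda_k$. The second sum is at most
$$\lambda_k\sqrt k+\lambda_kk^{3/4}\int_k^\infty\frac{s^{-3/4}}{2\sqrt s}\,ds=3\lambda_k\sqrt k .$$
Since $\mathbb E[L]\le\sqrt k/(4\kappa)$,
$$\psi(x)-\mathbb E[\psi(x+h)]\le\tfrac92k\lambda_k.\tag{7}$$

**Step 3: Iterating** Let $V=q+\sigma\psi$, which is bounded. Define
$$\varepsilon=\frac1{\kappa^2d}\Big(\frac1{16e^2}-\frac1{120}\Big)>0 .$$
By (4), (5) and (7), $\mathbb E[V(x+h)]\ge V(x)+\varepsilon\psi(x)$. Some interior point $x'$ therefore satisfies $V(x')\ge V(x)+\varepsilon\psi(x)$.

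Repeating the argument produces $x=x_1,x_2,\dots$ with $V(x_{n+1})\ge V(x_n)+\varepsilon\psi(x_n)$. Boundedness of $V$ forces $\psi(x_n)\to0$. Hence $V(x)\le\lim_nV(x_n)\le\max_{\mathcal X}q$, which is (3).

**Step 4: Indefinite quadratics** Let $b,Q$ be as in Lemma 1 and use local coordinates at $x$. Let $E$ be spanned by the eigenvectors of $Q$ with positive eigenvalues. If $E=\{0\}$, then $a=x$ verifies the condition of the lemma.

Otherwise, the restriction of $F$ to $x+E$ is a barrier for $\mathcal X\cap(x+E)$, and it satisfies (1) with the same $\kappa$. Apply (3) on this section. It shows that the maximum in Lemma 1 is at least $\sigma$ times the sum of the positive eigenvalues of $Q$. This is at least $\sigma\operatorname{Tr}(Q)$, as required. ∎

### 3.2. Gaussian sampler

For a body $A$ of dimension $k$, let $\operatorname{vrad}(A)$ be the radius of the $k$-dimensional ball with the same volume. We use the theorem of Milman and Pisier (1987), combined with Pisier's bound on the Rademacher projection, in the form presented by Milman (2015). For an origin-symmetric convex body $A\subset\mathbb R^d$ and a standard Gaussian $g$, it states that
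$$\mathbb E\max_{a\in A}\langle a,g\rangle\le C\sum_{k=1}^d\frac{\log(1+k)}{\sqrt k}\sup_{\dim E=k}\operatorname{vrad}(\Pi_EA),\tag{8}$$
where $\Pi_E$ is the orthogonal projection onto $E$.

**Proof** [THEOREM 6] Use local coordinates and let $A$ be the polar of $K_x$. Then $\Pi_EA$ is the polar of $K_x\cap E$ within $E$. The Blaschke–Santaló inequality and Lemma 2 give
$$\operatorname{vrad}(\Pi_EA)\le\frac1{\operatorname{vrad}(K_x\cap E)}\le3\kappa\sqrt{2\pi e/k}.$$
By (8), the norm with unit ball $K_x$ satisfies $\mathbb E\|g\|_{K_x}\le C\kappa\log^2(2d)$. For small enough $c$, Markov's inequality gives $\mathbb P(rg\notin K_x)\le1/12$.

The truncated vector is symmetric, so the mean is $x$. For any unit vector $v$, Cauchy–Schwarz gives
$$\mathbb E\big[\langle v,g\rangle^2\,\mathbb I\{rg\notin K_x\}\big]\le\sqrt{3/12}=1/2 .$$
The covariance is therefore at least $r^2I/2$. ∎

**Computation** A draw needs the Hessian at $x$ and two membership queries. When the covariance must be known exactly, take $O(d)$ independent truncated vectors $h_i$ and use the uniform distribution on the points $x\pm h_i$. By covariance estimation for subgaussian vectors, this is an $r^2/4$-sampler with probability at least $1/2$. One can check whether it is, and redraw if not.

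### 3.3. Universal barrier

Let $s(y)=\max_{a\in\mathcal X}\langle a,y\rangle$. Up to an additive constant, the universal barrier of Nesterov and Nemirovskii (1994) is
$$F(x)=\log\int_{\mathbb R^d}\exp(\langle x,y\rangle-s(y))\,dy.\tag{9}$$
Its sampler is a perturbed leader, a form of exploration also studied by Lévy et al. (2025) and Wei (2026). The proof is the Cramér–Rao inequality, whose counterpart for bodies is due to Lutwak et al. (2002).

**Proof** [THEOREM 7] Let $Y$ have density $\pi(y)=\exp(\langle x,y\rangle-s(y)-F(x))$, so that $\operatorname{Cov}(Y)=H(x)$. Almost surely, $a=\nabla s(Y)$ exists and is the unique maximiser of $\langle\cdot,Y\rangle$ on $\mathcal X$. In particular it is an extreme point.

The density is Lipschitz, decays exponentially and satisfies $\nabla\pi=(x-\nabla s)\pi$ almost everywhere. Integration by parts gives
$$\mathbb E[a]=x,\qquad\mathbb E\big[(a-x)(Y-\mathbb EY)^\top\big]=I .$$
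Therefore $0\preceq\operatorname{Cov}(a-H(x)^{-1}Y)=\operatorname{Cov}(a)-H(x)^{-1}$. ∎

### 3.4. Bandit algorithm

Following Zimmert and Lattimore (2022), we cancel the variance of the loss estimates with a linear bias. Here the bias takes the form of discounting. Their log determinant algorithm makes the variance linear in a lifted comparator. We obtain a similar effect by mixing samplers along the central path, which bounds the variance by an affine function of the comparator itself.

> **Algorithm 1:** Discounted FTRL with samplers along the central path
>
> **Input:** barrier $F$ with $\min F=F(z_0)=0$, a measurable choice of samplers $(p_z)$, parameters $J\ge2$, $\eta$, $\gamma$
>
> Set $\rho=2^{-J}$ and $\theta_1=0$. For $t=1,\dots,T$:
> 1. Compute $z_{t,j}=\nabla F^*(2^{-j}\theta_t)$ for $1\le j\le J$.
> 2. Form $P_t=\rho\,p_{z_0}+\sum_{j=1}^J2^{-j}p_{z_{t,j}}$, with mean $x_t$ and covariance $\Sigma_t$.
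> 3. Play $a_t\sim P_t$ and set $\hat y_t=\Sigma_t^{-1}(a_t-x_t)\ell_t$.
> 4. Update $\theta_{t+1}=(1-\gamma)\theta_t-\eta\hat y_t$.

## 4. Discussion

A barrier does not need a probabilistic definition in order to have a matching sampler. A bound on its third derivative suffices, and the factor $\sqrt d$ usually paid for a general barrier can be replaced by $\kappa$.

Two questions remain. First, can the factor $\log^2(2d)$ in Theorem 6 be reduced to $\sqrt{\log(2d)}$, matching the cube? Second, our bound is sharp over classes of barriers but need not be sharp for an individual one. Adding a convex function to $F$ preserves every sampler and may increase $\kappa$. It would be useful to have a differential quantity that determines $\sigma(F)$ for each $F$.

## Appendix A. Proof of Proposition 4

In local coordinates, with $k=\dim E$, Jacobi's formula gives
$$\nabla_h\log\det\nolimits_EH(x)=\operatorname{Tr}(\Pi_EM_x[h]).\tag{10}$$
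In absolute value this is at most $k\|M_x[h]\|_{\rm op}$ and at most $\sqrt k\|M_x[h]\|_F$. This proves the claims for self-concordant and strongly self-concordant barriers.

**Logarithmic barrier** In local coordinates, $M_x[h]=2\sum_i\langle v_i,h\rangle v_iv_i^\top$ for vectors satisfying $\sum_iv_iv_i^\top=I$. Since $|v_i|\le1$, the absolute value of (10) is at most
$$2|h|\Big(\sum_i|\Pi_Ev_i|^4\Big)^{1/2}\le2\sqrt k\,|h| .$$

**Canonical barrier** This is the restriction to $\mathcal X\times\{1\}$ of the logarithmically homogeneous barrier $\Phi$ that solves $\log\det\nabla^2\Phi=2\Phi$ on the cone over $\mathcal X$. The metric $\nabla^2\Phi$ has non-positive Ricci curvature (Calabi, 1972; see Hildebrand, 2014, and Fox, 2015).

In linear local coordinates at $z$, with repeated indices summed,
$$4\operatorname{Ric}_{ij}=\Phi_{ilm}\Phi_{jlm}-\Phi_{ijl}\Phi_{lmm}.$$
The equation and homogeneity give $\Phi_{lmm}=2\Phi_l=-2z_l$ and $\Phi_{ijl}z_l=-2\delta_{ij}$. Hence $(\Phi_{ilm}\Phi_{jlm})_{ij}\preceq4I$, which is strong self-concordance. Condition (1) passes to the restriction.

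**Universal and entropic barriers** Let $\Lambda$ be the log Laplace transform of a log-concave measure. In local coordinates, its third derivative is the third moment tensor of a centred isotropic log-concave vector $X$. Klartag and Lehec (2025) prove that every such vector $W$ in $\mathbb R^k$ has $\operatorname{Var}(|W|^2)\le Ck$. Taking $W=\Pi_EX$, the absolute value of (10) for $\Lambda$ is
$$\big|\mathbb E[\langle X,h\rangle(|\Pi_EX|^2-k)]\big|\le\sqrt{Ck}\,|h|.$$
By (9), the universal barrier is such a $\Lambda$. The entropic barrier is the conjugate of one, and in local coordinates conjugation only reverses the sign of the third derivative. ∎

## Appendix B. Proof of Theorem 5

Let $M$ be symmetric and $\dim E=k$. Averaging the conjugates of $\Pi_EM\Pi_E$ over the orthogonal group of $E$ gives $k^{-1}\operatorname{Tr}(\Pi_EM)\Pi_E$. Neither compression nor averaging increases $N$, so
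$$|\operatorname{Tr}(\Pi_EM)|\le kN(M)/n_k .$$
By (10), condition (1) holds with $\kappa=\max_k\sqrt k/n_k$. Theorem 3 gives the lower bound.

For the upper bound, fix $k$. On the product of the unit ball in $\mathbb R^k$ and $[-1,1]^{d-k}$, let
$$F(u,v)=-4n_k^2\log(1-|u|^2)-4d^2\sum_i\log(1-v_i^2).$$
Both terms are self-concordant without their prefactors. Hence $M_x[h]$ is block diagonal, with blocks of operator norm at most $\|h\|_x/n_k$ and $\|h\|_x/d$. Since $n_d\le d$, we get $N(M_x[h])\le2\|h\|_x$.

At the origin the Hessian in $u$ is $8n_k^2I$. Any $\sigma$-sampler there satisfies $\sigma k/(8n_k^2)\le\mathbb E|u|^2\le1$. ∎

## Appendix C. Proof of Theorem 8

We use the following standard facts (Nesterov and Nemirovskii, 1994). For $z\in\operatorname{int}(\mathcal X)$, $u\in\mathcal X$ and $\epsilon\in(0,1]$,
$$\langle\nabla F(z),u-z\rangle\le\nu,\qquad F((1-\epsilon)u+\epsilon z_0)\le\nu\log(1/\epsilon).\tag{11}$$
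Self-concordance is preserved by conjugation, sums and linear substitutions. A self-concordant $G$ satisfies
$$G(\theta+w)\le G(\theta)+\langle\nabla G(\theta),w\rangle+\|w\|^2_{\nabla^2G(\theta)}\quad\text{if }\|w\|_{\nabla^2G(\theta)}\le\tfrac12.\tag{12}$$
Let $\mathbb E_t$ denote expectation given the past and $y_t$. Then $\mathbb E_t[\hat y_t]=y_t$ and $\mathbb E_t\|a_t-x_t\|^2_{\Sigma_t^{-1}}=d$.

**Basic bounds** We need a version of Lemma 14 of Zimmert and Lattimore (2022):
$$\|u-z\|_z\le3\nu+2D,\qquad\text{where }D=\max_{v\in\mathcal X}\langle\nabla F(z),v-u\rangle\ge0.\tag{13}$$
To prove it, suppose that $R=\|u-z\|_z>1$ and let $f(s)=F(z+s(u-z)/R)$. Self-concordance gives $f''(s)\ge(1+s)^{-2}$, so $f'(1)\ge f'(0)+1/2$. By (11), $(R-1)f'(1)\le\nu$. Also $Rf'(0)\ge-D$. Together these give $(R-1)/2\le\nu+D$, which implies (13).

**Step 1: The variance** Define $\Delta_t(u)=\max_{v\in\mathcal X}\langle\theta_t,v-u\rangle$, which is affine in $u$ and non-negative on $\mathcal X$. Consider a component of $P_t$ with weight $w$ and mean $z$. Then
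$$\Sigma_t\succeq w\big(\sigma H(z)^{-1}+(z-x_t)(z-x_t)^\top\big).$$
Writing $u-x_t=(u-z)+(z-x_t)$ and applying Cauchy–Schwarz,
$$\|u-x_t\|^2_{\Sigma_t^{-1}}\le\frac{1+\|u-z\|_z^2/\sigma}{w}.$$
Let $j\ge1$ be the smallest integer with $2^j\ge\Delta_t(u)/\nu$. If $j\le J$, take $z=z_{t,j}$. Then $\|u-z\|_z\le5\nu$ by (13), and $1/w\le2+2\Delta_t(u)/\nu$. The choice $z=z_0$ is always available and gives $\|u-z\|_z\le3\nu$. If $j>J$, its weight satisfies $1/\rho<\Delta_t(u)/\nu$. Therefore, for all $u\in\mathcal X$,
$$\|u-x_t\|^2_{\Sigma_t^{-1}}\le\min\Big\{B,\ \frac{52\nu(\nu+\Delta_t(u))}\sigma\Big\},\qquad B=\frac{10\nu^2}{\sigma\rho}.\tag{14}$$

**Step 2: The estimated regret** The function
$$G(\theta)=\rho\langle z_0,\theta\rangle+\sum_{j=1}^JF^*(2^{-j}\theta)$$
is self-concordant with $G(0)=0$. Differentiating,
$$\nabla G(\theta_t)=x_t,\qquad\nabla^2G(\theta_t)=\sum_j4^{-j}H(z_{t,j})^{-1}\preceq\Sigma_t/\sigma,\qquad\|\theta_t\|^2_{\nabla^2G(\theta_t)}\le\nu J .$$
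Consequently (12) applies to every update provided that
$$\eta\sqrt{B/\sigma}\le1/4\qquad\text{and}\qquad\gamma\sqrt{\nu J}\le1/4.\tag{15}$$

For $u\in\mathcal X$ put $u'=(1-2\rho)u+2\rho z_0$. Then $u'=(1-\rho)v+\rho z_0$, where $v=(1-\epsilon)u+\epsilon z_0$ and $\epsilon=\rho/(1-\rho)$. Fenchel's inequality and (11) give
$$G(\theta)-\langle u',\theta\rangle\ge-JF(v)\ge-\nu J^2 .$$
By (11) again, $\Delta_t(x_t)\le\nu J+\rho\Delta_t(z_0)\le\nu J+\Delta_t(u')/2$. Hence
$$\langle x_t-u',\theta_t\rangle=\Delta_t(u')-\Delta_t(x_t)\ge\Delta_t(u')/2-\nu J .$$
Telescoping $G(\theta_t)-\langle u',\theta_t\rangle$ with (12), and using $\gamma\le1/4$, we obtain
$$\sum_t\langle x_t-u',\hat y_t\rangle\le\frac{\nu J^2}\eta+\frac{2\eta}\sigma\sum_t\|a_t-x_t\|^2_{\Sigma_t^{-1}}+\frac{2\gamma\nu JT}\eta-\frac\gamma{2\eta}\sum_t\Delta_t(u').\tag{16}$$

**Step 3: Oblivious adversaries** Take $\gamma=0$, $\rho\in[T^{-1/2},2T^{-1/2})$ and $\eta=J\sqrt{\nu\sigma/(dT)}$. Then (15) holds once $T$ exceeds a polynomial in $\nu/\sigma$. Replacing $u$ by $u'$ costs at most $4\rho T$. Taking expectations in (16),
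$$\mathbb E[\operatorname{Reg}_T]\le4\rho T+\frac{\nu J^2}\eta+\frac{2\eta dT}\sigma .$$
This proves (b).

**Step 4: Adaptive adversaries** Let $\iota=d\log(3T)+\log(3/\delta)$ and $\rho_0=\nu\sqrt{\iota/(\sigma T)}$. If $\rho_0>1/4$, then $\operatorname{Reg}_T\le2T$ already proves (a). Otherwise choose $\rho=2^{-J}\in[\rho_0,2\rho_0)$ and
$$\eta=\frac{\sigma\rho}{20(\nu+d)},\qquad\gamma=\frac{11\eta\rho}\nu .$$
These choices satisfy (15) and $2\le J\le\log T$.

Let $X_t\le B$ be an adapted sequence. The inequality $e^s\le1+s+s^2$ for $s\le1$ and Markov's inequality show that, with probability at least $1-e^{-\iota}$,
$$\sum_tX_t\le\sum_t\Big(\mathbb E_t[X_t]+\frac{\mathbb E_t[X_t^2]}B\Big)+B\iota .$$
By (14), this applies to $X_t=\|a_t-x_t\|^2_{\Sigma_t^{-1}}$, whose sum is therefore at most $2dT+B\iota$. It also applies to $X_t=\langle u'-x_t,\hat y_t\rangle$, for which $\mathbb E_t[X_t^2]\le\|u'-x_t\|^2_{\Sigma_t^{-1}}$. This gives
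$$\sum_t\langle x_t-u',y_t-\hat y_t\rangle\le5.2\,\rho\sum_t\Big(1+\frac{\Delta_t(u')}\nu\Big)+B\iota.\tag{17}$$
Since $\gamma/(2\eta)=5.5\rho/\nu$, the last term of (16) cancels the terms $\Delta_t(u')$ in (17). By Azuma's inequality, $\sum_t\langle a_t-x_t,y_t\rangle\le\sqrt{2T\iota}$ with probability at least $1-e^{-\iota}$.

Finally, $\mathcal X$ lies in the unit ball of the norm $v\mapsto\max_y\langle v,y\rangle$, where $y$ ranges over the admissible loss vectors. It therefore contains a $1/T$-net in this norm with at most $(3T)^d$ points. Apply (17) to every $u$ in the net. With probability at least $1-\delta$, all of the above events hold. Since $\nu J^2/\eta\le4J^2dB\le4JB\iota$, on these events
$$\operatorname{Reg}_T=O\big(J(\rho T+B\iota)\big)=O\big(\nu\log(T)\sqrt{T\iota/\sigma}\big).\qquad∎$$
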